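# Top-k Truncation Can Collapse High-Dimensional Recommender Systems with Dual Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendations change both what users like and what creators make. In a model of this dual influence, Lin et al. (2024) proved that uniform traffic eventually polarizes the system, while top-$k$ truncation admits absorbing states with many clusters. We show that the second result cannot be strengthened to a guarantee for random initial states, and that the comparison between the two designs can reverse. We consider sign impact functions, uniform sampling among the retained creators, uniformly random initial features, and sufficiently small update rates of fixed ratio. Fix $k\ge2$, and let there be $n$ creators and between $n^{1+\delta}$ and $2^{n/2}$ users. Once the dimension exceeds a polylogarithm of the number of users, top-$k$ truncation drives, with high probability, all features into one ball of any fixed radius within $O(\log n/\eta)$ steps, where $\eta$ is the update rate. This time bound fails in dimension at most $\log n/(2\log\log n)$. If the dimension and the number of users also exceed a fixed power of $n$, uniform traffic keeps the creators nearly orthogonal for a time exponential in $1/\eta$.

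## 1 Introduction

A large content platform cannot consider every creator for every user. It first retrieves a short list of relevant creators and then recommends from that list. Since users adapt to what they see and creators adapt to their audiences, the length of the list affects what content will exist in the future.

Lin et al. [1] introduced *user-creator feature dynamics* to study such effects. Under conditions on the update rules, they proved that the system polarizes if all recommendation probabilities are bounded away from zero. This covers uniform traffic. They also proved that top-$k$ truncation has absorbing states with $\lfloor n/k\rfloor$ clusters, where $n$ is the number of creators. Their simulations support the conclusion that truncation protects diversity and uniform traffic harms it.

However, the existence of diverse absorbing states does not say whether the system will reach one. In high dimension there is a reason to doubt it. A user's $k$ favorite creators are almost unrelated to one another, so each user pulls together an almost random set of creators. With enough users, these pulls link the whole population.

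**Our contributions.** We work with sign impact functions, uniform sampling within the list, uniformly random initial features, and small update rates (Section 2).

Our first contribution is to prove that top-$k$ truncation then collapses the system for every fixed $k\ge 2$ (Section 3). With $n^{1+\delta}\le m\le 2^{n/2}$ users and dimension $d\ge(\log m)^C$, all features enter one ball of any fixed radius within $O(\log n/\eta)$ steps and never leave it. The dimension may be far smaller than the number of creators.

Our second contribution is to compare this outcome with other designs (Section 4). If $d\le\log n/(2\log\log n)$, no such fast collapse occurs, so the dimension needed for it is polylogarithmic when $m$ is polynomial in $n$. If $m$ and $d$ also exceed a fixed power of $n$, uniform traffic keeps the creators nearly orthogonal for $e^{c/\eta}$ steps. The two designs then reach opposite extremes of the polarization measure of [1], in the order opposite to the one observed there.

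### 1.1 Related Work

**Dual influence in recommendations.** The closest work is [1], which extends the user model of Dean and Morgenstern [2]. Its Proposition 4.2 constructs absorbing states for top-$k$ truncation but does not say which states are reached. Schüepp et al. [3] study top-$k$ recommendation with adapting users and creators in a Friedkin–Johnsen model. Their theorems take $k=1$, and they simulate larger $k$. We know of no earlier theorem on the outcome of top-$k$ user-creator feature dynamics from a random state.

**Opinion dynamics.** Polarization on the sphere has been proved for several models without ranking [4, 5, 6]. For scalar $k$-nearest-neighbor dynamics, Rossi and Frasca [7] prove consensus when $n<2k$. Abdalla et al. [8] prove that oscillators on a fixed, sufficiently good expander synchronize. Expansion matters here too. Our graph, however, is recomputed from the features at every step, and the main difficulty is to show that it does not fragment before the features collapse.

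**Dynamics from random initial states.** Geshkovski et al. [9] reduce self-attention dynamics from nearly orthogonal points to an equation for one angle, in dimension larger than the number of points. Bruno et al. [10] divide the escape from a uniform state into linear and nonlinear phases. We adapt both ideas. We control the direction of escape by a leave-one-out argument, in the spirit of Chen et al. [11].

## 2 Model: Feature Dynamics from a Random State

There are $m$ users $u_j^t$ and $n$ creators $v_i^t$ on the unit sphere $\mathbb S^{d-1}$. The initial vectors $y_j=u_j^0$ and $x_i=v_i^0$ are independent and uniform. We call $\langle u_j,v_i\rangle$ a *score*, and write $\sigma_{ij}$ for its sign. Let $\mathcal P(z)=z/|z|$. Each step has three parts.

**1) Recommendation.** Let $S_j$ be the set of the $k$ creators with the highest scores for user $j$, with ties broken by index. Independently for each user, a uniformly random creator $i_j\in S_j$ is recommended. The case $k=n$ is *uniform traffic*.

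**2) User update.** With $i=i_j$,
$$u_j^{t+1}=\mathcal P\big(u_j^t+\eta\,\sigma_{ij}v_i^t\big).$$

**3) Creator update.** Let $J_i=\{j:i_j=i\}$. If $J_i$ is empty, creator $i$ does not move. Otherwise,
$$v_i^{t+1}=\mathcal P\Big(v_i^t+\frac{\gamma\eta}{|J_i|}\sum_{j\in J_i}\sigma_{ij}u_j^t\Big).$$

This is the model of [1] with $f=g=\mathrm{sign}$, softmax parameter $\beta=0$, and rates $\eta_u=\eta$, $\eta_c=\gamma\eta$. For $\gamma\le1/2$ and $\eta<1/2$, the updates satisfy the assumptions of their polarization theorem.

We say that an event holds **typically** if
$$\lim_{n\to\infty}\ \liminf_{\eta\to0}\ \Pr[\text{event}]=1$$
along every sequence $m(n),d(n)$ satisfying the stated conditions. The probability includes the initial state and the recommendations. How small $\eta$ must be may depend on $n,m,d$.

We use the *tendency to polarization* of [1],
$$\mathrm{TP}=\frac1{n^2}\sum_{i,l}|\langle v_i,v_l\rangle|\in[1/n,\,1].$$

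## 3 Collapse under Top-k Truncation

**Definition 3.1 (consensus).** A state is in *$R$-consensus* if all user and creator vectors are within distance $R$ of one unit vector.

**Proposition 3.2** ([1, Proposition 3.2]). *For $R\le1/2$, $R$-consensus is absorbing.*

Indeed, all scores in such a state are positive. Every update is therefore a normalized nonnegative combination of vectors in a convex spherical cap.

**Theorem 3.3.** *Fix an integer $k\ge2$ and numbers $\gamma,\delta>0$ and $R\in(0,1/2]$. There is a constant $C$ such that, if*
$$n^{1+\delta}\le m\le2^{n/2}\qquad\text{and}\qquad d\ge(\log m)^C,$$
*then top-$k$ truncation typically is in $R$-consensus at every step $t\ge C\log n/\eta$.*

In particular, $\mathrm{TP}\ge1-2R^2$ from then on. We do not claim convergence to a single point, but any clusters that survive lie inside one ball of radius $R$. The upper bound on $m$ serves only to ensure that every user initially likes at least $k$ creators.

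The proof studies the dynamics with the lists held fixed. A *pattern* consists of sets $S_j$ of size $k$ and signs $\sigma_{ij}\in\{\pm1\}$ for $i\in S_j$. A state *obeys* the pattern if, for each user $j$, the creators in $S_j$ strictly outscore all others and their scores have the prescribed signs.

Let $N_i=\{j:i\in S_j\}$. Throughout, $i,l$ index creators, $j$ indexes users, and $a$ indexes an agent of either kind, with feature $z_a$. The *frozen flow* of a pattern is
$$\dot z_a=w_a-\lambda_az_a,\qquad \lambda_a=\langle z_a,w_a\rangle,\tag{1}$$
where
$$w_j=\frac1k\sum_{i\in S_j}\sigma_{ij}v_i,\qquad w_i=\frac{\gamma_i}{|N_i|}\sum_{j\in N_i}\sigma_{ij}u_j,\qquad \gamma_i=\gamma\big(1-(1-1/k)^{|N_i|}\big).$$
We set $w_i=0$ if $N_i$ is empty. Flow time $t$ corresponds to step $\lfloor t/\eta\rfloor$.

**Lemma 3.4.** *Under the assumptions of Theorem 3.3, the following holds with probability $1-o(1)$ over the initial state. The frozen flow of the initial pattern reaches $(2R/3)$-consensus at a time $O(\log n)$, and it obeys that pattern up to and including this time.*

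The proof, in Appendix B, has three stages. First, each user moves to the normalized mean of its $k$ creators, while the creators barely move. Next, the system leaves this nearly stationary state through a common displacement of all agents. By resampling creators, we show that this happens within time $O(\log n)$, in a direction almost orthogonal to every creator. Finally, all creators rotate toward that direction at nearly the same rate. None gains enough advantage to enter a new list, so the lists remain unchanged during the collapse.

*Proof of Theorem 3.3.* Fix an initial state satisfying Lemma 3.4. By Lemma A.1(a), with probability tending to one as $\eta\to0$, the dynamics stays within $R/3$ of the flow until the flow reaches $(2R/3)$-consensus. The dynamics is then in $R$-consensus, which is absorbing. Integrating over the initial state and applying Fatou's lemma finishes the proof. ∎

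## 4 Discussions on Other Designs

We now change the embedding dimension and the list length. The proofs are in Appendix C.

**(1) Low-Dimensional Embeddings.** In low dimension, each user starts close to all the creators on its list, which limits how far the system can move.

**Proposition 4.1.** *Fix $k\ge2$ and $\gamma>0$. If $m\ge n$ and $2\le d\le\log n/(2\log\log n)$, then top-$k$ truncation typically does not reach $(1/2)$-consensus within $n^{1/d}/\eta$ steps.*

Here $n^{1/d}\ge(\log n)^2$. Thus, for $m$ polynomial in $n$, the dimension requirement in Theorem 3.3 is optimal up to the power of the logarithm.

**(2) Uniform Traffic.** Without truncation, each user sees both liked and disliked creators. For any two creators, about half of the users pull them together and about half push them apart. In high dimension this balance is stable.

**Theorem 4.2.** *Fix $\gamma>0$. There is a constant $C$ such that, if $n^C\le m\le2^{n/2}$ and $d\ge n^C$, then uniform traffic typically satisfies*
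$$|\langle v_i^t,v_l^t\rangle|\le1/n\qquad\text{for all }i\ne l\text{ and all }t\le e^{c/\eta},$$
*where $c=c(n,m,d,\gamma)>0$.*

For $\gamma\le1/2$ and fixed $n,m,R$, the polarizing path constructed in [1, Appendix F] has length $O(1/\eta)$. The resulting bound on the polarization time is $e^{O(1/\eta)}$. Theorem 4.2 shows that this exponential dependence is necessary even for a random initial state.

**Corollary 4.3 (reversal).** *Fix $k\ge2$, $\gamma>0$ and $R\in(0,1/2]$. Let $n^C\le m\le2^{n/2}$ and $d\ge n^C$ for a sufficiently large constant $C$. Typically, at every step between $C\log n/\eta$ and $e^{c/\eta}$,*
$$\mathrm{TP}\ge1-2R^2\ \text{ under top-}k\text{ truncation},\qquad \mathrm{TP}\le2/n\ \text{ under uniform traffic}.$$

This follows directly from Theorems 3.3 and 4.2.

## 5 Conclusion

Short recommendation lists need not keep influence local. With many users and polylogarithmic dimension, they can couple all creators and collapse the system from almost every random start. A general diversity guarantee for truncation must therefore restrict the initial state, the dimension, the number of users, or the update and sampling rules.

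Our results do not conflict with the simulations in [1], which use at most twice as many users as creators and dimension at most 16. We have not proved collapse for a fixed softmax parameter $\beta>0$, for other impact functions, or for update rates independent of the population size.

## References

[1] T. Lin, K. Jin, A. Estornell, X. Zhang, Y. Chen, Y. Liu. User-creator feature polarization in recommender systems with dual influence. NeurIPS 2024. arXiv:2407.14094.

[2] S. Dean, J. Morgenstern. Preference dynamics under personalized recommendations. EC 2022.

[3] L. Schüepp, C. Amo Alonso, F. Dörfler, G. De Pasquale. Socially-aware recommender systems mitigate opinion clusterization. arXiv:2601.02412.

[4] J. Hązła, Y. Jin, E. Mossel, G. Ramnarayan. A geometric model of opinion polarization. arXiv:1910.05274.

[5] J. Gaitonde, J. Kleinberg, É. Tardos. Polarization in geometric opinion dynamics. EC 2021.

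[6] A. M. Alidou, J. Baligács, J. Hązła. Geometric opinion exchange polarizes in every dimension. arXiv:2510.08190.

[7] W. S. Rossi, P. Frasca. Asynchronous opinion dynamics on the k-nearest-neighbors graph. arXiv:1803.07401.

[8] P. Abdalla, A. S. Bandeira, M. Kassabov, V. Souza, S. H. Strogatz, A. Townsend. Expander graphs are globally synchronizing. arXiv:2210.12788.

[9] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on Transformers. arXiv:2312.10794.

[10] G. Bruno, F. Pasqualotto, A. Agazzi. Emergence of meta-stable clustering in mean-field transformer models. ICLR 2025.

[11] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. Mathematical Programming, 2019.

[12] D. Slepian. The one-sided barrier problem for Gaussian noise. Bell System Technical Journal, 1962.

[13] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

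[14] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability, 1982.

## Appendix A. Useful Lemmas

We use the following standard facts.

- *Spherical concentration.* If $x$ is uniform on $\mathbb S^{d-1}$ and $|h|\le1$, then $\Pr[|\langle x,h\rangle|\ge s]\le2e^{-ds^2/2}$.
- *Slepian's inequality* [12]. Of two centered Gaussian vectors with equal variances, the one with entrywise larger covariances has the stochastically smaller maximum.
- *Matrix Bernstein* [13]. Let $X_j$ be independent, centered, symmetric $n\times n$ matrices with $\|X_j\|_2\le b$ and $\|\sum\mathbb EX_j^2\|_2\le\nu$. Then $\Pr[\|\sum X_j\|_2\ge s]\le2n\exp(-s^2/(2\nu+2bs/3))$.

The first lemma records standard arguments from stochastic approximation and drift analysis (compare [14]).

**Lemma A.1 (Tracking and trapping).** *Fix $n,m,d,k,\gamma$ and a pattern.*

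*(a) If the frozen flow from $z^0$ obeys the pattern on $[0,T]$, then $\max_{t\le T/\eta}|z^t-z(\eta t)|\to0$ in probability as $\eta\to0$.*

*(b) Let $g_1,\dots,g_r$ be smooth, and suppose all states in $\mathcal K=\{g_1\ge0,\dots,g_r\ge0\}$ obey the pattern. Suppose each $g_s$ has positive derivative along the flow on $\mathcal K\cap\{g_s=0\}$. For every $h>0$ there is $c>0$ such that, uniformly over starting states with all $g_s\ge h$, the dynamics stays in $\mathcal K$ for $e^{c/\eta}$ steps with probability tending to one.*

*Proof.* Consider the chain that uses the given pattern at every state. It agrees with the true dynamics while the pattern is obeyed. Given that $J_i$ has a certain size, it is a uniform subset of $N_i$ of that size. Expanding $\mathcal P$ therefore shows that each increment has size $O(\eta)$ and conditional mean $\eta(w_a-\lambda_az_a)+O(\eta^2)$.

For (a), the martingale part has second moment $O(\eta)$ at step $T/\eta$. Doob's and Gronwall's inequalities give convergence of this chain to the flow. The states obeying the pattern form an open set, so convergence also holds for the true dynamics.

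For (b), by compactness we may decrease $h$ so that the derivative of $g_s$ is at least some $2b>0$ on the strip $\mathcal K\cap\{g_s\le h\}$. An exit through $g_s=0$ requires a run of some number $N$ of steps from this strip during which $g_s$ falls by at least $h/2$. For small $\eta$, its martingale part must fall by $h/2+b\eta N$. Azuma's inequality bounds the probability of this by
$$\exp\Big(-\frac{(h/2+b\eta N)^2}{O(\eta^2N)}\Big)\le e^{-3c/\eta}$$
for some $c>0$. Take a union bound over $s$ and the at most $e^{2c/\eta}$ possible runs. ∎

**Lemma A.2 (Averaging).** *Let $h_a$ be vectors of norm $O(1)$ and let $\sum|c_a|\le s$. Suppose that, for each $a$, the indices $a'$ with $|\langle h_a,h_{a'}\rangle|>\zeta$ satisfy $\sum|c_{a'}|\le s'$. Then $|\sum c_ah_a|^2=O(\zeta s^2+ss')$.*

*Proof.* Expand the square. ∎

**Lemma A.3 (Comparison).** *Let unit vectors satisfy $\dot z=w-\lambda z$ and $\dot z'=w'-\lambda'z'$. Then, almost everywhere,*
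$$\frac d{dt}|z-z'|\le|w-w'|-\frac{\lambda+\lambda'}2|z-z'|.$$

*Proof.* Use $\langle z-z',\lambda z-\lambda'z'\rangle=\frac{\lambda+\lambda'}2|z-z'|^2$. ∎

## Appendix B. Proof of Lemma 3.4

In this appendix, implied constants depend only on $k,\gamma,\delta,R$. All estimates are uniform over agents. Set
$$L=\log n,\qquad \kappa=k^{-1/2},\qquad p=\lceil3/\delta\rceil,\qquad \theta=L^{-2p-20},\qquad \varepsilon=\theta^K.$$
The constant $K\ge2$ is chosen in Section B.2. We then choose $C$ so that $d\varepsilon^8\ge(\log m)^2$.

### B.1 The Initial Lists

Put $D=km/n\ge n^\delta$ and $\pi_i=|N_i|/(km)$. Define a stochastic matrix $A$ with zero diagonal, and a matrix $Q$, by
$$A_{il}=\frac{|N_i\cap N_l|}{(k-1)|N_i|}\quad(l\ne i),\qquad Q=A-\mathbf 1\pi^\top.$$
Write $\|\cdot\|_\infty$ for the maximum absolute row sum. An initial state is *good* if:

1. Any two distinct initial vectors have inner product at most $\varepsilon^2$ in absolute value.
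2. Each user's top $k$ scores are positive and strictly exceed the other scores.
3. For all $i,l$, we have $\big||N_i|-D\big|\le\varepsilon D$ and $A_{il}\le\varepsilon^2$. Moreover, $\|Q^p\|_\infty\le\varepsilon$.

**Lemma B.1.** *The initial state is good with probability $1-o(1/n)$.*

*Proof.* Spherical concentration gives the first condition, with the stronger bound $\rho=\varepsilon^4$. Ties have probability zero, and each user has a $\mathrm{Binomial}(n,1/2)$ number of positive scores. So the second condition fails with probability at most $mn^k2^{-n}$.

Now fix creators whose pairwise inner products are at most $\rho$ in absolute value. The sets $S_j$ are then independent. We claim that every $k$-set $S$ satisfies
$$\Pr[S_j=S]=(1+o(\varepsilon))\binom nk^{-1}.\tag{2}$$

Let $\xi_1,\dots,\xi_N$ be jointly Gaussian standard normals with correlations in $[-r,r]$, where $r=O(\rho)$. Let $G_0,G_1,\dots$ be further independent standard normals. Apply Slepian's inequality to the pairs
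$$(\xi_l+\sqrt r\,G_0)_l,\ (\sqrt{1+r}\,G_l)_l\qquad\text{and}\qquad(\xi_l)_l,\ (\sqrt{1-r}\,G_l+\sqrt r\,G_0)_l.$$
Let $\mathsf N$ be the normal distribution function. Discarding the event $|G_0|>L$ gives, for $|h|\le2L$ and some $\omega=O(L\sqrt\rho)$,
$$\mathsf N(h-\omega)^N-2e^{-L^2/2}\le\Pr[\max_l\xi_l\le h]\le \mathsf N(h+\omega)^N+2e^{-L^2/2}.$$

We may replace $y_j$ by a standard Gaussian vector without changing the law of $S_j$. Condition on the scores $s\in[-L,L]^k$ of the creators in $S$. The other scores have means $O(\rho L)$, variances $1-O(\rho^2)$ and correlations $O(\rho)$. After enlarging $\omega$ by a constant factor, the conditional probability of $S_j=S$ thus lies between the two values
$$\mathsf N(\min s\pm\omega)^{n-k}\pm2e^{-L^2/2}.$$
On this cube, the density of $s$ is $1+O(L\omega)$ times the standard Gaussian density at $s\pm\omega\mathbf1$. The integral of $\mathsf N(\min s)^{n-k}$ against the standard density is $\binom nk^{-1}$ by symmetry. Hence
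$$\Pr[S_j=S]=(1+O(L^2\varepsilon^2))\binom nk^{-1}+O(e^{-L^2/3}),$$
which proves (2).

Let $H=\sum_jH_j$, where $H_j$ is the adjacency matrix of the clique on $S_j$. We have $\|H_j\|_2\le k$, and $\sum_j\mathbb EH_j^2$ has row sums $O(D)$. By (2), Chernoff's bound and matrix Bernstein, outside an event of probability $e^{-\Omega(L^2)}$,
$$|N_i|=(1+o(\varepsilon))D\ \text{ for all }i,\qquad\|H-\mathbb EH\|_2\le L\sqrt D.$$
Write $Q=Q_1+Q_2$, where $Q_1=\mathrm{diag}((k-1)|N_i|)^{-1}(H-\mathbb EH)$. Then $\|Q_1\|_2\le n^{-\delta/3}$. By (2), the entries of $Q_2$ are $o(\varepsilon)/n$ off the diagonal and $O(1/n)$ on it. It follows that $A_{il}\le\varepsilon^2$, $\|Q_2\|_\infty=o(\varepsilon)$ and $\|Q_1\|_\infty\le3$. Finally,
$$\|Q^p\|_\infty\le\sqrt n\,\|Q_1\|_2^p+o(\varepsilon)\le\varepsilon.\qquad∎$$

For a good state, all signs in the pattern are positive and $|\gamma_i-\gamma|\le\gamma e^{-n^\delta/2}$. The vector field (1) is $O(1)$-Lipschitz in the norm $\max_a|z_a|$ on bounded sets. Replacing each $\gamma_i$ by $\gamma$ therefore changes the flow and its derivative by $o(1)$ on $[0,L^2]$. We make this replacement, since the final argument in Section B.4 allows errors of size $o(1)$.

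### B.2 The Linear Phase

Define $\tilde x_j=\kappa\sum_{i\in S_j}x_i$ and $\lambda(t)=\kappa\tanh(\kappa t)$. Our reference trajectory is
$$v_i^*=x_i,\qquad u_j^*=\operatorname{sech}(\kappa t)\,y_j+\tanh(\kappa t)\,\tilde x_j.$$
It satisfies $\dot u_j^*=\kappa\tilde x_j-\lambda u_j^*$.

Write $\mathrm{av}_i$ for the average over $j\in N_i$. For a good state and any coefficients of absolute value at most one, Lemma A.2 gives
$$\mathrm{av}_i\big[c_j(u_j^*-\lambda x_i)\big]=O(\varepsilon),\tag{3}$$
$$\sum_lA_{il}c_lx_l=O(\varepsilon),\qquad\sum_l\pi_lc_lx_l=O(\varepsilon),\qquad\frac1m\sum_jc_ju_j^*=O(\varepsilon).\tag{4}$$
In (3), two of the vectors have inner product $O(\varepsilon^2)$ unless their users share a creator other than $i$. For each $j$, this excludes an $O(\varepsilon^2)$ fraction of $N_i$. In the last part of (4), each user shares a creator with an $O(1/n)$ fraction of all users.

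Let $e_a=z_a-z_a^*$. Let $\tau$ be the first time at which $\max_a|e_a|=\theta$, capped at $L^2$. By (3), the reference trajectory solves (1) up to an error $O(\varepsilon)$. Thus, for $t\le\tau$,
$$\lambda_j=\lambda+O(\theta),\qquad\lambda_i=\gamma\lambda+O(\theta),\qquad\dot e_a=O(\theta).\tag{5}$$

Put $t_0=(2/\kappa)\log(1/\theta)$. Gronwall's inequality gives $|e_a|\le\varepsilon e^{O(t_0)}$ on $[0,t_0]$. We choose $K$ so that this is at most $\theta^2$. For $t\ge t_0$, we have $u_j^*=\tilde x_j+O(\theta^2)$ and $\lambda=\kappa+O(\theta^2)$.

Give each user the weight $\pi_j=1/m$. The means $\bar v=\sum_i\pi_iv_i$ and $\bar u=\sum_j\pi_ju_j$ satisfy the exact equation
$$\frac d{dt}\binom{\bar v}{\bar u}=B(t)\binom{\bar v}{\bar u}-\Gamma,\qquad B(t)=\begin{pmatrix}-\gamma\lambda&\gamma\\1&-\lambda\end{pmatrix},\qquad \Gamma=\binom{\sum_i\pi_i(\lambda_i-\gamma\lambda)v_i}{\sum_j\pi_j(\lambda_j-\lambda)u_j}.\tag{6}$$
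The matrix $B=B(\infty)$ has determinant $\gamma(\kappa^2-1)$, which is negative because $k\ge2$. It has one negative eigenvalue and one eigenvalue $\mu>0$. The latter has an eigenvector $(1,\varrho)$ with $\varrho>0$.

Define
$$\iota(t)=\max_{s\le t}\max_i|\langle\bar v(s),x_i\rangle|.$$

**Lemma B.2.** *For a good state and $t\le\tau$,*
$$e_i=\bar v+O(\iota+\theta/L),\qquad e_j=\varrho\bar v+O(\iota+\theta/L).$$

*Proof.* On $[0,t_0]$, all of $e_a,\bar v,\bar u$ are $O(\theta^2)$. Consider $[t_0,\tau]$, and write $\approx$ for equality up to $O(\theta^2)$.

By (4) and (5), $\Gamma\approx0$. The expression $\bar u-\varrho\bar v$ is the stable coordinate of $B$, so (6) gives $\bar u\approx\varrho\bar v$.

Let $P_i$ and $P_j$ be the orthogonal projections onto $x_i^\perp$ and $\tilde x_j^\perp$. Since the features are unit vectors, $e_a\approx P_ae_a$. The user equation gives
$$\dot e_j\approx\frac1k\sum_{l\in S_j}e_l-\kappa e_j-(\lambda_j-\lambda)u_j^*.\tag{7}$$
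Put $E_i=P_ie_i$ and $F_i=P_i\,\mathrm{av}_i[e_j]$. Average (7) over $N_i$ and apply $P_i$. By (3), the last term becomes negligible. Together with the creator equation, this yields
$$\frac d{dt}\binom{E_i}{F_i}\approx B_0\binom{E_i}{F_i}+\binom0{(1-\kappa^2)P_i(AE)_i},\qquad B_0=\begin{pmatrix}-\gamma\kappa&\gamma\\\kappa^2&-\kappa\end{pmatrix}.\tag{8}$$
The eigenvalues of $B_0$ are $0$ and $-(1+\gamma)\kappa$, so $e^{tB_0}$ is bounded for $t\ge0$.

Apply $Q^s$ to (8), where $1\le s<p$. By (4), dropping the projections $P_i$ then costs only $O(\varepsilon\theta)$. Also $QA=Q^2$, since $Q\mathbf1=0$. Hence $Y_s=(Q^sE,Q^sF)$ satisfies
$$\dot Y_s\approx B_0Y_s+\big(0,(1-\kappa^2)Q^{s+1}E\big),\qquad Y_s(t_0)\approx0.$$
Goodness gives $Y_p\approx0$ throughout. As $\tau\le L^2$, downward induction gives $Y_s=O(\theta^2L^{2(p-s)})$. In particular,
$$(AE)_i=(QE)_i+\sum_l\pi_lE_l=\bar v+O(\theta^2L^{2p}).$$

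By (6) and (8), the pair $(E_i-P_i\bar v,\ F_i-P_i\bar u)$ now solves the linear system with matrix $B_0$ and forcing $O(\theta^2L^{2p})$. Therefore $E_i=P_i\bar v+O(\theta/L)$, which proves the first estimate.

Apply $P_j$ to (7), insert the first estimate, and subtract the equation for $P_j\bar u$. This gives
$$\frac d{dt}P_j(e_j-\bar u)=-\kappa P_j(e_j-\bar u)+O(\iota+\theta/L).$$
Since $\iota$ is nondecreasing, $P_j(e_j-\bar u)=O(\iota+\theta/L)$. Finally, $P_j\bar u=\varrho\bar v+O(\iota+\theta^2)$. ∎

Since $\iota(t)\le\max_{s\le t}|\bar v(s)|$, there is a constant $c_0>0$ such that every good state satisfies
$$\tau<L^2\quad\Longrightarrow\quad\max_{t\le\tau}|\bar v(t)|\ge2c_0\theta.\tag{9}$$

### B.3 The Time and Direction of Escape

The error bounds above are inverse polylogarithmic, while the average of $n$ random unit vectors has size about $n^{-1/2}$. They therefore do not show that the mean grows. We obtain the needed precision by comparing two runs.

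**Lemma B.3.** *Consider two good initial states that differ only in a set $I$ of $b$ creators, where $1\le b\le L^4$. Mark the second state and its frozen flow by primes. There is a deterministic function $\psi(t)=\Theta(e^{\mu t})$ such that, for $t\le\min(\tau,\tau')$,*
$$\bar v-\bar v'=\frac{\psi(t)}n\sum_{i\in I}(x_i-x_i')+o(e^{\mu t}/n).$$

*Proof.* Let $\Psi(t,s)$ be the propagator of $B(t)$. The off-diagonal entries of $B$ are positive, and $B(t)-B$ is diagonal, nonnegative and integrable. Hence, entrywise,
$$e^{(t-s)B}\le\Psi(t,s)\le O(1)\,e^{(t-s)B}.$$
We take $\psi(t)=\Psi_{11}(t,0)$.

If neither $S_j$ nor $S_j'$ meets $I$, the two lists coincide. So $O(bD)$ lists differ, which is an $O(b/n)$ fraction of them. Consequently,
$$\sum_i|N_i\triangle N_i'|=O(bD),\qquad\sum_i|\pi_i-\pi_i'|=O(b/n).$$
Put $X_1=\sum_i\pi_i|v_i-v_i'|$ and $X_2=\sum_j\pi_j|u_j-u_j'|$. Then
$$\sum_i\pi_i|w_i-w_i'|\le\gamma X_2+O(b/n),\qquad\sum_j\pi_j|w_j-w_j'|\le X_1+O(b/n).\tag{10}$$
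Lemma A.3 and (5) give $\dot X\le B(t)X+O(\theta)X+O(b/n)$ coordinatewise. Since $X(0)=O(b/n)$ and $\theta L^2=o(1)$, we obtain $X=O(\chi)$, where $\chi=be^{\mu t}/n$.

Next we bound $\Gamma-\Gamma'$. By (5), each of its two components equals
$$\sum_ac_az_a+O(\theta\chi),\qquad c_a=\pi_a(\lambda_a-\lambda_a'),$$
where the sum is over agents of one kind. By (10), $\sum|c_a|=O(\chi)$. By (5), $|c_a|=O(\theta\pi_a)$. Each $z_a$ has inner product $O(\theta)$ with all agents of its kind outside a set of weight $O(1/n)$. Lemma A.2 now gives
$$|\Gamma-\Gamma'|^2=O(\theta\chi^2+\chi\theta/n)=O(\theta\chi^2).$$

At time zero, $\bar u=\bar u'$. Goodness gives $\pi_i,\pi_i'=(1+O(\varepsilon))/n$. Applying Lemma A.2 to $\sum_{l\notin I}(\pi_l-\pi_l')x_l$, we get
$$\bar v(0)-\bar v'(0)=\frac1n\sum_{i\in I}(x_i-x_i')+O(\sqrt\theta\,b/n).$$
Subtract the two copies of (6) and use variation of constants. The error in the claimed formula is $O(L^2\sqrt\theta\,\chi)=o(e^{\mu t}/n)$. ∎

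Let $t_*$ be the first time at which $|\bar v|=c_0\theta$.

**Lemma B.4.** *With probability $1-o(1)$, the state is good, $t_0<t_*<\tau\le L/\mu$, and $\iota(t_*)=O(\theta/L)$.*

*Proof.* For states that are not good, set $\tau=0$ and $\bar v\equiv0$. Define $t_1\le L/\mu$ by $e^{\mu t_1}=\theta n/L$.

Resample a fixed set $I$ of $b=\lfloor L^4\rfloor$ creators. With probability $1-o(1)$, both states are good and, by spherical concentration, $|\sum_{i\in I}(x_i-x_i')|\ge\sqrt b$. If also $\tau,\tau'>t_1$, Lemma B.3 gives $|\bar v(t_1)-\bar v'(t_1)|=\Omega(\theta L)$. This is impossible, since both means are $O(\theta)$ by (4).

The two states are independent and identically distributed given their shared vectors. Jensen's inequality therefore gives
$$\Pr[\tau>t_1]^2\le\Pr[\tau>t_1,\ \tau'>t_1]=o(1).$$
By (9), we have $t_*<\tau\le t_1$ with probability $1-o(1)$. Also $t_*>t_0$, since $\bar v=O(\theta^2)$ up to time $t_0$.

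Now, for each $i$, form a new state by resampling only creator $i$. Denote its mean and exit time by $\bar v^{(i)}$ and $\tau^{(i)}$. By Lemma B.1, all these states are good with probability $1-o(1)$. Lemma B.3 gives
$$|\bar v(t)-\bar v^{(i)}(t)|=O(\theta/L)\qquad\text{for }t\le\min(t_*,\tau^{(i)}).$$
So $|\bar v^{(i)}|<2c_0\theta$ on this interval, and (9) implies $\tau^{(i)}>t_*$.

The path $\bar v^{(i)}$ is independent of $x_i$, has norm at most one, and is $O(1)$-Lipschitz. Apply spherical concentration on a grid of mesh $\varepsilon$ in $[0,L^2]$. With probability $1-o(1)$, we get $\langle\bar v^{(i)}(t),x_i\rangle=O(\varepsilon)$ for all $i$ and all $t\le L^2$. Hence $\iota(t_*)=O(\theta/L)$. ∎

### B.4 The Collapse

Assume the conclusions of Lemma B.4, and put $c=\bar v(t_*)/|\bar v(t_*)|$. Then $\langle c,x_i\rangle=O(1/L)$ for every $i$. For $t\ge t_*$, we compare the flow with
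$$\hat v_i=\cos\alpha\;x_i+\sin\alpha\;c,\qquad\hat u_j=\cos\phi\;\tilde x_j+\sin\phi\;c.$$
The angles start in $(0,\pi/2)$ with $\sin\alpha=c_0\theta$ and $\sin\phi=\varrho c_0\theta$. They solve
$$\dot\alpha=\gamma(\sin\phi\cos\alpha-\kappa\cos\phi\sin\alpha),\qquad\dot\phi=\sin\alpha\cos\phi-\kappa\cos\alpha\sin\phi.$$
Let $t_2$ be the first time at which both angles are at least $\pi/2-R/2$.

**Lemma B.5.** *We have $t_2-t_*=O(\log L)$. On $[t_*,t_2]$, both cosines are $\Omega(1)$ and $z_a=\hat z_a+o(1)$.*

*Proof.* With $\ell=\sin\alpha\sin\phi+\kappa\cos\alpha\cos\phi$, the angle equations give
$$\begin{aligned}(\sin\alpha)'&=\gamma(\sin\phi-\ell\sin\alpha),&(\sin\phi)'&=\sin\alpha-\ell\sin\phi,\\(\cos\alpha)'&=\gamma(\kappa\cos\phi-\ell\cos\alpha),&(\cos\phi)'&=\kappa\cos\alpha-\ell\cos\phi.\end{aligned}\tag{11}$$
All four quantities therefore stay positive. The ratios $\sin\phi/\sin\alpha$ and $\cos\phi/\cos\alpha$ solve
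$$\dot r=b(1-\gamma r^2)+(\gamma-1)\ell r,$$
with $b=1$ and $b=\kappa$, respectively. As $0\le\ell\le1$, both ratios stay $\Theta(1)$. Until $t_2$, at least one cosine is $\Omega(1)$, and hence both are.

Moreover,
$$(\phi+\alpha/\gamma)'=(1-\kappa)\sin(\alpha+\phi).$$
Until $t_2$ we have $\alpha+\phi\le\pi-R/2$, so the right side is $\Omega(\phi+\alpha/\gamma)$. Thus both sines are $\Omega(\theta)$, and $t_2-t_*=O(\log(1/\theta))=O(\log L)$.

To control the error, we measure it relative to the growing sines. Put $(h_i,\ell_i)=(\sin\alpha,\gamma\ell)$ and $(h_j,\ell_j)=(\sin\phi,\ell)$. Let $\hat w_a$ be the field $w_a$ evaluated at $\hat z$. By (11) and the limit of (3) as $t\to\infty$,
$$\dot{\hat z}_a=\hat w_a-\ell_a\hat z_a+O(\varepsilon),\qquad|\hat z_a|^2=1+O(h_a/L),\qquad\langle\hat z_a,\hat w_a\rangle=\ell_a+O(h_a/L).$$
Define
$$\Delta_a=z_a-\hat z_a,\qquad M=\max\Big\{\frac1L,\ \max_a\frac{|\Delta_a|}{h_a}\Big\}.$$
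Lemmas B.2 and B.4 give $M(t_*)=O(1/L)$. We have
$$\dot\Delta_a=(w_a-\hat w_a)-\ell_a\Delta_a-(\lambda_a-\ell_a)z_a+O(\varepsilon).$$
By the first line of (11), $|w_a-\hat w_a|\le M(\dot h_a+\ell_ah_a)$. Also $\lambda_a-\ell_a=O(Mh_a)$, and
$$2\langle z_a,\Delta_a\rangle=|\Delta_a|^2+1-|\hat z_a|^2=O(M^2h_a^2+h_a/L).$$
At any agent with $|\Delta_a|=Mh_a$, these bounds yield
$$\frac d{dt}|\Delta_a|\le M\dot h_a+O(M^2+1/L)\,h_a.$$
The upper right derivative of $M$ is therefore $O(M^2+1/L)$. Over a time $O(\log L)$, this gives $M=O(\log L/L)=o(1)$. ∎

*Proof of Lemma 3.4.* At time $t_2=O(\log n)$, all features are within $R/2+o(1)$ of $c$. It remains to check that the pattern is obeyed.

On $[0,1]$, equation (5) gives
$$\frac d{dt}\langle u_j,v_i\rangle=\dot\lambda(t)\,\mathbf1[i\in S_j]+o(1),$$
and $\dot\lambda=\Omega(1)$ there. So every listed score increases, as does its lead over every unlisted score. This holds however small the initial lead is.

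On $[1,t_*]$, we have $\langle u_j,v_i\rangle=\lambda(t)\mathbf1[i\in S_j]+o(1)$, with $\lambda=\Omega(1)$.

On $[t_*,t_2]$, Lemma B.5 gives
$$\langle u_j,v_i\rangle=\sin\alpha\sin\phi+\kappa\cos\alpha\cos\phi\;\mathbf1[i\in S_j]+o(1),$$
with both cosines $\Omega(1)$.

On all three intervals, the listed scores are positive and strictly exceed the others. ∎

## Appendix C. Missing Proofs from Section 4

### C.1 Proof of Proposition 4.1

Let $S_j$ now denote the current top-$k$ list, and define
$$\mathcal E=\frac1{mk}\sum_j\sum_{i\in S_j}(1-\langle u_j,v_i\rangle).$$
The current lists minimize this expression over all choices of $k$-sets.

For $r\le1$, the sphere has an $r$-net of size at most $(3/r)^d$. A ball of radius $3n^{-0.9/d}$ around $y_j$ thus has measure at least $n^{-0.9}$. It contains $k$ creators except with probability $e^{-\Omega(n^{0.1})}$. Hence $\mathbb E\mathcal E^0=O(n^{-1.8/d})$. With $T=n^{1/d}$, this gives
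$$T\,\mathbb E\mathcal E^0=O((\log n)^{-1.6})=o(1/d).$$

Let $\zeta$ be the first step at which some open hemisphere contains fewer than $k$ creators, capped at $\lceil T/\eta\rceil$. Before $\zeta$, all listed scores are positive. Put $b_j^t=w_j-\lambda_ju_j$, evaluated at step $t$.

We bound $\mathcal E^{t+1}$ using the lists from step $t$. The creators' first-order contribution is nonpositive in expectation, so for $t<\zeta$,
$$\mathbb E[\mathcal E^{t+1}\mid z^t]\le\mathcal E^t-\frac\eta m\sum_j|b_j^t|^2+O(\eta^2).$$
Also, $u_j^\zeta-y_j-\eta\sum_{t<\zeta}b_j^t$ tends to zero in mean square as $\eta\to0$. Optional stopping and Cauchy–Schwarz give
$$\limsup_{\eta\to0}\ \mathbb E\Big[\mathcal E^\zeta+\frac1m\sum_j|u_j^\zeta-y_j|^2\Big]\le(1+T)\,\mathbb E\mathcal E^0=o(1/d).$$
By Markov's inequality, typically all but $m/20$ users $j$ have $k$ creators within $0.1/\sqrt d$ of $y_j$ at step $\zeta$.

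For a unit vector $c$, the cap $\{y:\langle y,c\rangle>0.1/\sqrt d\}$ has measure at least $0.16$, by the Paley–Zygmund inequality. Halfspaces have VC dimension $d+1=O(\log m)$. By uniform convergence, with probability $1-o(1)$ every such cap contains at least $m/10$ of the $y_j$.

Hence, typically, every open hemisphere still contains $k$ creators at step $\zeta$, and so $\zeta=\lceil T/\eta\rceil$. A state in $(1/2)$-consensus leaves a hemisphere empty, so no such state has occurred. ∎

### C.2 Proof of Theorem 4.2

Let $\epsilon=n^{-K}$ for a large constant $K=K(\gamma)$, and let $\sigma_{ij}$ be the initial signs. For $C$ large, the following hold with probability $1-o(1)$.

1. All inner products of distinct initial vectors are nonzero and at most $\epsilon^2$ in absolute value.
2. For every set $I$ of two or four creators, $\big|\frac1m\sum_j\prod_{i\in I}\sigma_{ij}\big|\le\epsilon$.

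The first statement is spherical concentration. For the second, condition on the creators and let $G$ be their Gram matrix. Each user's signs are those of an independent $N(0,G)$ vector. By Pinsker's inequality, this law is within total variation $O(n\epsilon^2)$ of the standard Gaussian law. Hoeffding's inequality and a union bound then apply.

Equip the arrays $U=(u_j)$ and $V=(v_i)$ with root-mean-square norms. Define an operator $W$ and its adjoint by
$$(WV)_j=\frac1{\sqrt n}\sum_i\sigma_{ij}v_i,\qquad(W^*U)_i=\frac{\sqrt n}m\sum_j\sigma_{ij}u_j.$$
Then $\|W^*W-\mathrm{Id}\|\le n\epsilon$. After speeding up time by $\sqrt n$, the frozen flow is (1) with $w_j=(WV)_j$ and $w_i=\gamma'(W^*U)_i$, where $0<\gamma'\le\gamma$. The function $\Phi=\langle U,WV\rangle$ is nondecreasing along the flow, and has positive derivative away from its critical points.

Call a state *balanced* if $|\langle v_i,v_l\rangle|\le n^{-2}$ for all $i\ne l$ and $|\dot v_i|\le n^{-2}$ for all $i$.

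*Step (1): every state with $\Phi\ge1-n^{-10}$ is balanced.* We have
$$\|U-WV\|^2=2(1-\Phi)+O(n\epsilon)=O(n^{-10}).$$
Hence $\|W^*U-V\|=O(n^{-5})$, which gives $|\dot v_i|=O(n^{-4.5})$. Next, put
$$q_j=|(WV)_j|^2-1=\frac2n\sum_{i<l}\sigma_{ij}\sigma_{lj}\langle v_i,v_l\rangle.$$
Cauchy–Schwarz gives $\frac1m\sum_j|q_j|=O(n^{-5})$. The bounds on sign products give
$$\frac1m\sum_jq_j\sigma_{ij}\sigma_{lj}=\frac2n\langle v_i,v_l\rangle+O(n\epsilon).$$
So $\langle v_i,v_l\rangle=O(n^{-4})$.

*Step (2): balanced states protect the signs.* Let $s_{ij}=\sigma_{ij}\langle u_j,v_i\rangle$. At a balanced state with $0\le s_{ij}\le n^{-2}$,
$$\dot s_{ij}=\sigma_{ij}\langle w_j,v_i\rangle-\lambda_js_{ij}+\sigma_{ij}\langle u_j,\dot v_i\rangle\ge\frac{1-1/n}{\sqrt n}-n^{-3/2}-n^{-2}\ge\frac1{2\sqrt n}.\tag{12}$$

*Step (3): the flow reaches large $\Phi$.* Let $V^*=V^0$, and obtain $U^*$ by normalizing each vector of
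$$\operatorname{sech}(t)\,U^0+\tanh(t)\,WV^0.$$
The two initial conditions give $(W^*U^*)_i=\tanh(t)x_i+O(n\epsilon)$. They also show that $(U^*,V^*)$ solves the flow up to an error $O(n\epsilon)$ per agent, with normalizers $\lambda_a^*\ge-1$.

As long as all $s_{ij}\ge0$, the true normalizers $\lambda_a$ are nonnegative. Lemma A.3, the bound $\|W\|\le2$ and Gronwall's inequality then give, for $t\le6\log n$,
$$\|U-U^*\|+\|V-V^*\|\le O(n\epsilon)\,e^{O(t)}\le n^{-11},$$
provided $K$ is large. This bound makes the state balanced. By (12), no $s_{ij}$ can reach zero, so the bound holds on all of $[0,6\log n]$.

At time $6\log n$, we therefore have $\Phi\ge1-O(n^{-11})$. By (12), all $s_{ij}\ge n^{-2}$ at that time.

*Step (4): the dynamics is trapped.* By Sard's theorem, $\Phi$ has a regular value $\Phi_0\in(1-n^{-10},\,1-\frac12n^{-10})$. Define
$$\mathcal K=\big\{\Phi\ge\Phi_0,\ \ s_{ij}\ge\tfrac12n^{-2}\text{ for all }i,j\big\}.$$
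All states of $\mathcal K$ obey the pattern and, by Step (1), are balanced. By (12) and the choice of $\Phi_0$, the hypotheses of Lemma A.1(b) hold.

By Step (3) and Lemma A.1(a), with probability tending to one as $\eta\to0$, the dynamics enters $\mathcal K$ with a margin depending only on $n$. Until then, it satisfies $|\langle v_i,v_l\rangle|\le1/n$ for all $i\ne l$. Lemma A.1(b) keeps it in $\mathcal K$ for a further $e^{c/\eta}$ steps. There are finitely many sign patterns, so $c$ can be chosen to depend only on $n,m,d,\gamma$. Fatou's lemma over the initial state completes the proof. ∎
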